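# A Sharp Threshold for Points of No Return in Leading Random Ad Hoc Teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ad hoc agents that lead best response teammates may face a point of no return, where one wrong action permanently lowers the long-run utility the team can achieve. We ask how many ad hoc agents a typical team needs in order to have no such point. We consider $N$ agents with $k$ actions each and independent, uniformly distributed utilities, where the ad hoc agents know the matrix and act jointly. We show that almost every large matrix is of one of two kinds. In the first, a single fixed sequence of actions leads the team to the optimum from every state, without any observation. In the second, a point of no return is reachable, and ad hoc agents with any positive rate of random errors eventually lose the optimum forever. We determine the limiting probability of each kind for every way in which the matrix can grow. For fixed $k$, the threshold is $\log_k N-\log_k\log_k N$ ad hoc agents. For large $k$, one ad hoc agent suffices for up to about $2k$ teammates, and two suffice for up to about $3k^2$.

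**Keywords:** Ad hoc teamwork, best response dynamics, random games, synchronizing automata

## 1. INTRODUCTION

An ad hoc (ah) agent cannot instruct its teammates, but it can influence them through its own actions. When the teammates are best response (br) agents, a well-chosen sequence of actions may lead them to the joint action with the highest utility [13, 2].

Agmon, Barrett and Stone [1] showed that mistakes in this process can be permanent. An agent that misjudges a teammate's type may take a wrong turn at a *point of no return* (pnr), after which the best steady cycle is out of reach. They proved that mistaking an ah teammate for a br one is harmless in the long run in teams of three, gave a team of four in which it is not, and found that the loss is rare in small random matrices. They attributed this rarity to the connectivity of random matrices, which they expected to improve with the number of agents.

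In this paper we turn from one particular mistake to all mistakes. The question is *how many ad hoc agents does a typical team need so that every mistake can be undone?*

We show that the answer is governed by a single number. With $h$ ad hoc agents and $n$ best response agents, each having $k$ actions, let

$$\lambda=\frac{k^n}{\big(n(k-1)+1\big)^{k^h}}.$$

A large random matrix is free of pnrs with probability $e^{-\lambda}+o(1)$. In particular, for fixed $h$ and $k$, adding br agents makes the existence of a pnr almost certain. On the other hand, logarithmically many ad hoc agents remove all pnrs. At the same threshold they also become able to lead the team without observing it.

The number $\lambda$ is the expected number of states that the br agents never leave, whatever the ad hoc agents do. Most of our work goes into showing that these states are the only obstacle, both to recovery and to leading without observation.

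## 2. BACKGROUND

We use the repeated game of [1, 2]. There are $N=h+n$ agents with $k\ge2$ actions each. Of these, $h\ge1$ are ah and $n\ge1$ are br. The ah agents know the matrix and choose their actions jointly.

A *move* $a$ is a joint action of the ah agents, and a *state* $x\in X=[k]^n$ is a joint action of the br agents. There are $L=k^h$ moves and $K=k^n$ states. The utilities $u_a(x)$ are independent and uniform on $[0,1]$. After $(a,x)$ is played, the next state is $F_a(x)$, where

$$F_a(x)_i=\arg\max_{c\in[k]}u_a(c,x_{-i}).$$

Play begins with a fixed joint action $(a^0,x^0)$, so the first decision is made at the *starting state* $F_{a^0}(x^0)$. The largest utility is $m^*=u_{a^*}(x^*)$. Note that $F_{a^*}(x^*)=x^*$.

Let $v(x)$ be the mean utility of the best cycle of joint actions reachable from $x$. A state $x$ is a **pnr** if $v(F_a(x))<v(x)$ for some move $a$. A state $z$ is a **trap** if $F_a(z)=z$ for every $a$, in which case $v(z)=\max_a u_a(z)$. A **reset sequence** is a sequence of moves that takes every state to $x^*$. If one exists, then $v\equiv m^*$ and there is no pnr.

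Let $B(x)$ and $B_2(x)$ be the Hamming balls of radius one and two around $x$. Then

$$|B(x)|=D:=n(k-1)+1,\qquad |B_2(x)|\le D^2.$$

The ball $B(x)$ is the union of the $n$ *lines* through $x$, each obtained by varying one coordinate. The state $F_a(x)$ depends only on the values of $u_a$ on $B(x)$. Two states are *apart* if their distance is at least three, so that their balls are disjoint.

A state $z$ is a trap exactly when it maximizes every $u_a$ on $B(z)$. The expected number of traps is therefore $\lambda=KD^{-L}$. We write *whp* for "with probability tending to one".

## 3. THE THRESHOLD

Our main result covers many agents, many actions, and any combination of the two.

**Theorem 1.** *Let $h,n\ge1$ and $k\ge2$ vary in any way such that $k^N\to\infty$. The probability that there is no trap is $e^{-\lambda}+o(1)$, and whp one of the following holds.*

**(A)** *There is no trap and no pnr, and there is a reset sequence of length $O(K\log K)$.*

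**(B)** *A pnr is reachable from the starting state, and a trap other than $x^*$ is reachable from $x^*$.*

The proof is in Sections 4 and 5, with the lemmas proved in the appendix. It uses only the order of the utilities, so it applies to any continuous distribution. We first describe the consequences.

### 3.1 How Many Ad Hoc Agents Are Needed

**Corollary 2.** *Fix $\varepsilon>0$.*

1. *Let $k$ be fixed, $N\to\infty$, and $h^*=\log_kN-\log_k\log_kN$. Then whp (A) holds if $h\ge h^*+\varepsilon$, and (B) holds if $h\le h^*-\varepsilon$.*
2. *Let $h$ be fixed and $k\to\infty$. Then whp (A) holds if $n\le(h+1-\varepsilon)k^h$, and (B) holds if $n\ge(h+1+\varepsilon)k^h$.*

*Proof.* We check that $\log_k\lambda=n-L\log_kD$ tends to $-\infty$ or $+\infty$, respectively.

If $h\ge h^*+\varepsilon$, then $L\ge k^\varepsilon N/\log_kN$. Thus $\log_k\lambda$ is at most $n-L$ when $n\le\sqrt N$, and at most $(1-k^\varepsilon)n$ otherwise. If $h\le h^*-\varepsilon$, it is at least $(1-k^{-\varepsilon}-o(1))N$.

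For the second part put $c=n/L$. If $c<1/2$, then $\log_k\lambda\le-L/2$. Otherwise $\ln\lambda=L\,[(c-h-1)\ln k-\ln c+O(1)]$. ∎

For example, with 1000 agents and two actions each, $\lambda>2^{350}$ for $h=6$ and $\lambda<2^{-280}$ for $h=7$.

These results do not conflict with the measurements in [1], which count how often one particular misinformed plan loses utility. The expected *fraction* of states that are traps, $D^{-L}$, does fall as br agents are added. Their *number* nevertheless eventually grows exponentially.

### 3.2 The Risk in Making Mistakes

Rare traps matter when mistakes recur. Suppose that in each round, independently with probability $\eta>0$, the intended move is replaced by a uniformly random one.

**Corollary 3.** *For a matrix satisfying (A), there are policies using no observations under which the long-run fraction of rounds with utility $m^*$ tends to one as $\eta\to0$. For a matrix satisfying (B), under every policy and every $\eta>0$, the utility $m^*$ is almost surely received only finitely often.*

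*Proof.* In case (A), repeat a block consisting of a reset sequence, of length $R$, followed by $T=\lceil\eta^{-1/2}\rceil$ copies of $a^*$. The fraction is at least $(1-\eta)^{R+T}T/(R+T)$, which tends to one. In case (B), after each visit to $x^*$ the errors take the team to another state that is a trap with conditional probability at least $(\eta/L)^K$. ∎

### 3.3 Leading with an Unknown Teammate

We now return to the scenario of [1]: agent $A$ is ah, agent $B$ is either ah or br, and the other $N-2\ge1$ agents are br. The next corollary shows how far the three-agent guarantee of [1, Lemma 4] extends in typical matrices.

**Corollary 4.** *Fix $\varepsilon>0$ and let $k\to\infty$. Whp:*

1. *If $N\le(2-\varepsilon)k$, there are fixed action sequences for $A$ and for an ah agent $B$ that lead the team to $m^*$ whichever type $B$ has. Neither agent needs to observe anything.*
2. *If $N\le(3-\varepsilon)k^2$ and $B$ is ah, then $m^*$ remains reachable after any history, including one in which $A$ took $B$ for br.*
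3. *If $N\ge(3+\varepsilon)k^2$, a pnr is reachable for both types of $B$.*

*Proof.* Apply Corollary 2 with $h=1$ and $h=2$. Only the first part needs more.

The agents first follow a reset sequence for $h=2$. If $B$ is ah, the state is now known. Next, $A$ follows a reset sequence for $h=1$. An ah agent $B$ meanwhile plays what a br agent would play, starting from its own part of the optimal joint action; it can compute these actions in advance. For either type, the second phase is a run of the system with $h=1$, so it ends at the optimum. ∎

## 4. LEADING LARGE TEAMS

It suffices to prove Theorem 1 along some subsequence of every parameter sequence. We may therefore assume that $n\to\infty$, as we do in this section, or that $n$ is constant (Section 5). The proof uses only $L\ge k$, not that $L$ is a power of $k$.

Unless stated otherwise, we condition on the position $(a^*,x^*)$ and value of the largest entry, and divide all utilities by that value. Then $u_{a^*}(x^*)=1$, and the other entries are independent and uniform. When $n\to\infty$ we may assume that $x^*$ is apart from $x^0$, since this holds whp.

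### 4.1 A Single Step

Put $\tau=D^{-0.99}$. A state $x$ is *extreme* for $a$ if $u_a(x)\notin[\tau,1-\tau]$, and *central* for $a$ if $u_a(x)\in[\frac14,\frac34]$. The first lemma says that a state that is not extreme has a widely spread successor.

**Lemma 5.** *Let $F$ be the map of a move whose utilities $u$ are independent and uniform. There is $\sigma=D^{-\omega(1)}$ such that:*

*(a) $\Pr(F(x)=z)\ge1/(8DK)$ for all $x,z$.*

*(b) $\Pr(x\text{ is not extreme and }F(x)=z\mid u|_{B(y)})\le\sigma$ for all $x\ne y$ and all $z$.*

*(c) The kernel $Q(x,z)=\Pr(F(x)=z\mid x\text{ is central})$ is symmetric, and for all $\Phi,Z\subseteq X$,*

$$\sum_{x\in\Phi}Q(x,Z)\le|\Phi|^{3/4}|Z|^{1/2}K^{-1/4}.$$

### 4.2 How to Lead Two States at Once

A reset sequence must merge different states, so we follow pairs of states under a common sequence of moves. We first show that the set of reachable pairs keeps doubling.

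Fix $W\subseteq X$ with $|W|\le2D^2$. A family of $m$ pairs is *spread* if its $2m$ coordinates are mutually apart and lie outside $W$.

**Lemma 6.** *Let $\mathcal B$ be a set of $b\ge80$ moves whose utilities are independent and uniform on $\bigcup_{x\notin W}B(x)$. Start from a spread family of $m_0\ge1$ pairs. With probability at least $1-2e^{-m_0b/80}$, an adaptive exploration finds a spread family of more than $K/D^5$ pairs. Each is reached from an initial pair by at most $\log_2K$ moves of $\mathcal B$, through states outside $W$. No utility in the ball around a coordinate of the final family is inspected.*

The remaining statements of this subsection assume

$$k\le L\le D,\qquad K\le D^{1.1L}.\tag{$*$}$$

Since $\log K/\log D\ge n/(1+\log_2n)$, this implies $L\to\infty$ and $D\le nk\le L^3$.

Our targets are pairs of the form $(g(z),z)$, for a fixed map $g:X\to X$. A constant $g$ asks for a given state to be reached, and the identity asks for two states to be merged. Working backwards from the targets yields many pairs that can reach them.

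**Lemma 7.** *Assume $(*)$. Fix $g$, a set $W$ with $|W|\le D^2$, and a set $\mathcal C$ of $\lfloor L/100\rfloor$ moves other than $a^*$. Whp, uniformly in $g$ and $W$, at least $KD^9/2$ pairs can be led to a target by 60 moves of $\mathcal C$, with the first coordinate outside $W$ until the last step.*

Call a pair of distinct states *loose* if there are at least $L/5$ moves $a\ne a^*$ for which neither state is extreme. Joining the forward and backward searches handles all loose pairs together.

**Lemma 8.** *Assume $(*)$. Fix $g$ and $W$ with $|W|\le D^2$. Whp, uniformly in $g$ and $W$, every loose pair can be led to a target in $O(\log K)$ moves, with the first coordinate outside $W$ at all intermediate steps.*

It remains to make pairs loose. Let $e(x)$ be the number of moves $a\ne a^*$ for which $x$ is extreme. Call $x$ *sticky* if $e(x)>2L/3$, and *calm* if $e(x)\le L/10$. A calm state and a different non-sticky state form a loose pair in either order, because $L-1-2L/3-L/10\ge L/5$ for large $L$.

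**Lemma 9.** *Assume $(*)$. Whp, $x^*$ and all the states $F_a(x^*)$ are calm, and there are no $a,x$ with $F_a(x)\ne x$ such that both $x$ and $F_a(x)$ are sticky.*

### 4.3 Teams with Many Moves

We now prove Theorem 1 when $n\to\infty$ and $K\le D^{1.1L}$.

Suppose first that $L>D$. Then $\lambda\to0$. Keep only $a^*$ and $D-1$ other moves. The smaller game satisfies $(*)$, and it has at most $KD^{-(D-1)}\le(k/D)^n=o(1)$ traps in expectation. Statement (A) for the smaller game implies (A) for the original one. We may therefore assume $(*)$.

**Counting traps.** In this step we use the unconditioned matrix. Let $I_z$ indicate that $z$ is a trap. It is independent of the family of indicators outside $B_2(z)$. The Chen–Stein bound [3, Theorem 1] then gives

$$|\Pr(\text{no trap})-e^{-\lambda}|\le(b_1+b_2)/\lambda,$$

where

$$b_1=\sum_z\sum_{y\in B_2(z)}\mathbb EI_z\,\mathbb EI_y,\qquad b_2=\sum_z\sum_{y\in B_2(z)\setminus\{z\}}\mathbb EI_zI_y.$$

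Two states at distance one cannot both be traps. At distance two, their balls share two points, neither of which is a center, so $\mathbb EI_zI_y\le(D(D-2))^{-L}$. Hence $b_1,b_2\le\lambda D^2(D-2)^{-L}=o(\lambda)$, which proves the formula.

The variance of the number of traps is at most $\lambda+b_2$. So if $\lambda\to\infty$, there are whp at least $\lambda/2$ traps.

**Reaching $x^*$.** Apply Lemma 9, and apply Lemma 8 with $W=\emptyset$, once for $g\equiv x^*$ and once for the identity.

A state that is not a trap can be led in at most one move to a non-sticky state $x'$. Either $x'=x^*$, or the pair $(x',x^*)$ is loose and $x'$ can be led to $x^*$. Thus every state that is not a trap reaches $x^*$ in $O(\log K)$ moves.

**If there is no trap.** Take any two states. Lead the first to $x^*$, and let $y$ be the resulting image of the second. If $y$ is sticky, make one more move, chosen so that it changes $y$. The first state is now calm and the second is not sticky. They are therefore equal or form a loose pair, and can be merged in $O(\log K)$ moves.

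At most $K-1$ such merges collapse $X$ to one state, which we then lead to $x^*$. This proves (A).

**If there is a trap.** For $z$ apart from $x^*$, let $H_z$ be the event that some path leads from $x^*$ to $z$ with all states before the last apart from $z$.

The pair $(x^*,z)$ is whp loose. Lemma 8 with $g\equiv z$ and $W=B_2(z)$ thus gives $\Pr(H_z)=1-o(1)$, uniformly in $z$. Moreover, $H_z$ depends only on utilities outside $B(z)$, so it is independent of $z$ being a trap. The expected number of traps that are apart from $x^*$ and unreachable from it is therefore $o(\lambda)$.

The probability that $B_2(x^*)$ contains a trap is at most $D^2D^{-(L-1)}$. The probability that the starting state is a trap is at most $D^{-(L-2)}$, as is seen by conditioning on $u_{a^0}$ and $u_{a^*}$. Both bounds are $o(1)$.

Pass to a subsequence on which $\lambda$ is bounded or tends to infinity. In the first case whp all traps are reachable from $x^*$, and in the second whp most of them are. So whp, if there is a trap, there is a path from the starting state through $x^*$ to a trap $z\ne x^*$. Along this path $v$ falls from $m^*$ to $v(z)<m^*$, so the path contains a pnr. This proves (B). ∎

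### 4.4 Teams with Few Moves

Now let $n\to\infty$ and $K>D^{1.1L}$. Then $\lambda\to\infty$, and we must show that (B) holds whp.

Put $W=B_2(x^0)\cup B_2(x^*)$. Let $y$ be either the starting state or $F_a(x^*)$ for a fixed $a\ne a^*$. By Lemma 5(b), whp $y\notin W$. Determining $y$ reveals nothing in the balls around states outside $W$.

We claim that whp $y$ reaches $\omega(D^L)$ mutually apart states outside $W$ whose balls have not been inspected.

If $L\to\infty$, pair $y$ with any state outside $W\cup B_2(y)$ and apply Lemma 6 with all moves. This gives more than $K/D^5\ge D^{1.1L-5}$ such states.

If $L$ is bounded, fix two moves and keep a queue, initially containing $y$. In each of $D^{L+1}$ steps, remove a state and reveal its two images. Add both to the queue if they are outside $W$, apart from each other, and apart from all states queued so far. By Lemma 5(b), each step adds them with conditional probability at least $1-4\tau-O(D^{L+3})\sigma=1-o(1)$. The queue length thus dominates a random walk that steps up with probability $1-o(1)$. Whp the queue never empties and ends with at least $D^{L+1}/2$ states. This proves the claim.

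Each of these states is a trap independently with probability $D^{-L}$. So whp $y$ reaches two traps, neither equal to $x^*$, and almost surely they have different values of $v$. On a path from $y$ to the worse one, $v$ must fall. The two choices of $y$ give the two assertions of (B). ∎

## 5. LEADING A BOUNDED NUMBER OF TEAMMATES

Let $n$ be constant. Since $L\ge k$ and $LK\to\infty$, we have $L\to\infty$ and $\lambda\le k^{n-L}\to0$. Whp there is no trap, and it remains to find a reset sequence.

If $n=1$, the move $a^*$ alone is one. If $k$ is bounded, each move $a\ne a^*$ independently has probability at least $1/K!$ of having utilities that decrease with the distance from $x^*$. Such a move sends every state to $x^*$, and whp one exists.

In the remaining case there are so many moves, relative to the number of states, that short sequences suffice.

**Lemma 10.** *Let $n\ge2$ be fixed, $k\to\infty$, and $L\ge k$. Whp every pair of distinct states can be led to $(x^*,x^*)$ in at most $4n+2$ moves.*

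Merging pairs repeatedly gives a reset sequence of length $O(nK)$. This completes the proof of Theorem 1. ∎

## 6. RELATED WORK

Leading a best response teammate was introduced by Stone, Kaminka and Rosenschein [13]. Agmon and Stone [2] extended it to larger teams, where $m^*$ may be unreachable. The notion of a pnr and its empirical study in random matrices are due to Agmon, Barrett and Stone [1]. We are not aware of an earlier threshold result for pnrs.

Johnston, Savery, Scott and Tarbush [8, 9] proved that in almost all many-player games with a pure equilibrium, every non-equilibrium profile has a best response path to every equilibrium. Like them, we join a forward exploration to a backward one. In their setting preferences are independent, and a path may choose which player updates. In ours the utility is shared and all br agents update at every step, so the only choices are those of the ad hoc agents.

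Ashkenazi-Golan, Mergoni Cecchelli and Plumb [4] studied simultaneous best response in random common-payoff games, with proofs for two players and simulations for more. Their dynamics has no leader and corresponds to repeating one move. The probability $1/D$ that a state is a local maximum is classical in the study of random fitness landscapes [10].

Our reset sequences are synchronizing words, and building them by merging pairs goes back to Černý [6]. Berlinkov [5] and Nicaud [11] proved that a uniformly random automaton whp has such a word, already with two letters. Chapuy and Perarnau [7] obtained much shorter words using a second moment argument over words, a device that we also use in Lemma 10. These results do not apply here. Best response transitions are dependent, and a move fixes a state with probability $1/D$ instead of $1/K$. As Theorem 1 shows, the number of letters must then grow with the team.

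Lemma 5(c) is an instance of the standard derivation of small-set expansion from hypercontractivity [12].

## 7. CONCLUSIONS AND FUTURE WORK

We determined when a large random team can recover from every mistake of its ad hoc agents. With high probability, the absence of traps, the absence of pnrs, and the ability to lead without observation coincide. Their common probability is $e^{-\lambda}+o(1)$.

Our results concern whether a loss is permanent, not how large it is; as noted in [1], the size of the loss depends on how the utilities are scaled. They also leave open the corresponding thresholds for other teammate types, such as the second-best responders of [1], and the length of the shortest reset sequence.

## 8. REFERENCES

[1] N. Agmon, S. Barrett, and P. Stone. Modeling uncertainty in leading ad hoc teams. In *Proc. of AAMAS*, 2014.

[2] N. Agmon and P. Stone. Leading ad hoc agents in joint action settings with multiple teammates. In *Proc. of AAMAS*, 2012.

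[3] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 17:9–25, 1989.

[4] G. Ashkenazi-Golan, D. Mergoni Cecchelli, and E. Plumb. Simultaneous best-response dynamics in random potential games. arXiv:2505.10378, 2025.

[5] M. V. Berlinkov. On the probability of being synchronizable. arXiv:1304.5774, 2013.

[6] J. Černý. Poznámka k homogénnym experimentom s konečnými automatmi. *Matematicko-fyzikálny časopis*, 14:208–216, 1964.

[7] G. Chapuy and G. Perarnau. Short synchronizing words for random automata. In *Proc. of SODA*, 2023.

[8] T. Johnston, M. Savery, A. Scott, and B. Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.

[9] T. Johnston, M. Savery, A. Scott, and B. Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

[10] S. Kauffman and S. Levin. Towards a general theory of adaptive walks on rugged landscapes. *Journal of Theoretical Biology*, 128:11–45, 1987.

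[11] C. Nicaud. Fast synchronization of random automata. arXiv:1404.6962, 2014.

[12] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9–10. Cambridge University Press, 2014.

[13] P. Stone, G. A. Kaminka, and J. S. Rosenschein. Leading a best-response teammate in an ad hoc team. In *Agent-Mediated Electronic Commerce*, 2010.

## APPENDIX

### A. Proof of Lemma 5

Given $u(x)=t$, the coordinates of $F(x)$ are independent. Each keeps its value with probability $w=t^{k-1}$, and takes each other value with probability $(1-w)/(k-1)$.

**(a)** Let $t_0=k^{-1/(k-1)}\ge1/2$. With probability at least $1/(2D)$, we have $t\in[t_0(1-1/D),t_0]$. Then $(1-1/n)/k\le w\le1/k$, so each value of each coordinate has probability at least $(1-1/n)/k$. Finally, $(1-1/n)^n\ge1/4$.

**(b)** Ignoring $x$ itself, $B(y)$ meets at most two of the lines through $x$. Conditioning on $u|_{B(y)}$ and $u(x)$ thus leaves at least $n-2\ge n/2$ coordinates with the independent laws above. For $t\in[\tau,1-\tau]$, each value has probability at most $\max\{e^{-\tau(k-1)},k^{-1/2}\}$. We may therefore take

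$$\sigma=\max\{e^{-D^{0.01}/4},\,K^{-1/4}\}.$$

This is $D^{-\omega(1)}$, since $\log K/\log D\to\infty$.

**(c)** Given $t$, the kernel is the $n$-th tensor power of the symmetric Markov operator

$$f\mapsto\mathbb Ef+\rho(f-\mathbb Ef),\qquad\rho=\frac{kw-1}{k-1},$$

where expectations and norms refer to the uniform measure. For central $t$ we have $|\rho|\le\min\{\frac12,\frac1{k-1}\}$. This is immediate for $k=2$, and follows from $k(3/4)^{k-1}\le2$ for $k\ge3$.

Write $f=\alpha+f_0$ with $\mathbb Ef_0=0$ and $\mathbb Ef_0^2=\beta^2$. Then $|f_0|\le\sqrt k\,\beta$, so

$$\begin{aligned}\mathbb E(\alpha+\rho f_0)^4&\le\alpha^4+6\rho^2\alpha^2\beta^2+4\sqrt k\,|\rho^3\alpha|\beta^3+k\rho^4\beta^4\\&\le\alpha^4+8\rho^2\alpha^2\beta^2+3k\rho^4\beta^4\le(\alpha^2+\beta^2)^2.\end{aligned}$$

The operator thus has norm at most one from $\ell^2$ to $\ell^4$. By Minkowski's inequality, so do its tensor powers and their mixture $Q$. Hölder's inequality now bounds the sum in (c) by $K\|1_\Phi\|_{4/3}\|1_Z\|_2$, as claimed. ∎

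### B. Proof of Lemma 6

While the current family has $m\le K/D^5$ pairs, we build a new family of $2m$ pairs. Let $Z$ be the union of $W$ and the sets $B_2(x)$ over the coordinates $x$ of all pairs accepted so far, including the initial ones. There are at most $4m$ such pairs, so $|Z|\le10mD^2$.

A *probe* chooses a current pair $(x,y)$ and a move $a\in\mathcal B$ not yet tried on it, and reveals $u_a$ on $B(x)\cup B(y)$. These entries have not been seen before, because all accepted states are mutually apart. We accept $(F_a(x),F_a(y))$ if its coordinates are apart and lie outside $Z$.

By Lemma 5(c), the sum of $Q(\cdot,Z)$ over the $2m$ current coordinates is at most

$$(2m)^{3/4}(10mD^2)^{1/2}K^{-1/4}\le6mD^{-1/4}.$$

So at any time, at least half of the current pairs satisfy $Q(x,Z)+Q(y,Z)\le12D^{-1/4}$. As long as fewer than $mb/2$ probes have been made in this stage, one of these pairs has an untried move, and we probe it.

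Both states are central with probability $1/4$. By Lemma 5(b), the probe therefore succeeds with conditional probability at least

$$\tfrac14(1-12D^{-1/4})-D^2\sigma\ge\tfrac15.$$

We stop the stage after $2m$ successes. By Chernoff's bound, $\lceil mb/2\rceil$ probes fail to produce them with probability at most $e^{-mb/80}$. Summing over $m=m_0,2m_0,4m_0,\dots$ gives the stated bound. There are at most $\log_2K$ stages, and the final family is never probed. ∎

### C. Proof of Lemma 7

Choose disjoint batches $\mathcal C_1,\dots,\mathcal C_{60}\subseteq\mathcal C$, each of size $\lfloor|\mathcal C|/60\rfloor$. Define $T_0(y)=\{g(y)\}$ and

$$T_j(y)=\{x\notin W:\ F_a(x)\in T_{j-1}(F_a(y))\text{ for some }a\in\mathcal C_j\}.$$

Let $s=\lfloor\sqrt L\rfloor$. We show by induction that $\max_y\Pr(|T_j(y)|<s^j)=o(1)$ for $j\le60$.

Fix $y$, put $t=s^{j-1}$, and reveal the batches before $\mathcal C_j$. Let $G=\{z:|T_{j-1}(z)|\ge t\}$. By induction and Markov's inequality, whp a fresh move sends $y$ into $G$ with conditional probability at least $1/2$. Assume this holds.

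Process the moves $a\in\mathcal C_j$ in turn, until $s^j$ elements of $T_j(y)$ have been found. Let $Z$ consist of $W$, $B_2(y)$ and the elements found so far, so that $|Z|\le2D^2+D^{30}$. Reveal $u_a$ on $B(y)$. If $F_a(y)\in G$, choose $T\subseteq T_{j-1}(F_a(y))$ with $|T|=t$, and let

$$Y=\#\{x\notin Z:\ x\text{ is central for }a\text{ and }F_a(x)\in T\}.$$

The entries just revealed do not affect these events. Symmetry of $Q$ gives $\sum_xQ(x,T)=t$. By Lemma 5(b), excluding $Z$ reduces the expectation by at most $|Z|t\sigma$. Hence $\mathbb EY=(\frac12-o(1))t$.

The events for states that are apart are independent. Applying Lemma 5(b) to the other pairs gives

$$\operatorname{Var}Y\le(1+D^2t\sigma)\,\mathbb EY=(\tfrac12+o(1))t.$$

By Cantelli's inequality, $\Pr(Y>t/4)\ge\frac19-o(1)\ge\frac1{10}$.

Each move thus adds more than $t/4$ new elements with conditional probability at least $1/20$. We need $4s$ such successes among $\Theta(L)$ moves, and these occur whp. This completes the induction.

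By Markov's inequality, whp at least half of all states $y$ have $|T_{60}(y)|\ge s^{60}\ge L^{27}\ge D^9$. The pairs $(x,y)$ with $x\in T_{60}(y)$ are as required. ∎

### D. Proof of Lemma 8

Split the moves other than $a^*$ into sets $\mathcal B$ and $\mathcal C$ of size $\lfloor L/100\rfloor$, a single move $c$, and the remainder $\mathcal S$. Reveal $\mathcal C$, and assume that the set $\mathcal T$ of pairs given by Lemma 7 has at least $KD^9/2$ elements.

Fix $x\ne y$. We show that the probability that $(x,y)$ is loose but cannot be led into $\mathcal T$ as required is $O(K^{-3})$. A union bound over the $K^2$ pairs then finishes the proof.

*Starting a family.* Process the moves $a\in\mathcal S$ in turn, accepting $(F_a(x),F_a(y))$ whenever this keeps the accepted family spread. Call $a$ *unlucky* if neither $x$ nor $y$ is extreme for it, but its pair is rejected. By Lemma 5(b), this has conditional probability $O(LD^2\sigma)\le D^{-100}$. The probability of at least $L/12$ unlucky moves is therefore at most $2^LD^{-100L/12}\le K^{-3}$, by $(*)$.

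If $(x,y)$ is loose, then neither state is extreme for at least $L/6$ moves of $\mathcal S$. So outside the event just bounded, we obtain a spread family of at least $L/12$ pairs.

*Growing it.* Lemma 6, applied with $\mathcal B$, gives a spread family of more than $K/D^5$ pairs. The failure probability is $e^{-\Omega(L^2)}\le K^{-3}$, because $\ln K\le3.3L\ln L$.

*Reaching $\mathcal T$.* The move $c$ acts independently on all coordinates of this family. By Lemma 5(a), it sends each pair into $\mathcal T$ with probability at least $|\mathcal T|/(8DK)^2\ge D^7/(128K)$. The probability that no pair enters $\mathcal T$ is at most $e^{-D^2/128}\le K^{-3}$, because $\ln K<D$.

The resulting sequence has at most $\log_2K+62$ moves, and its intermediate first coordinates avoid $W$. ∎

### E. Proof of Lemma 9

Fix $a$ and $x$, and condition on $u_a$. For moves other than $a$ and $a^*$, the events that given states are extreme remain independent, each with probability $2\tau$.

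If $F_a(x)\ne x$, then both states are sticky with probability at most

$$\big(2^L(2\tau)^{2L/3-1}\big)^2=D^{-(1.32-o(1))L}.$$

There are $KL\le D^{1.1L+1}$ choices of $(a,x)$, so whp this never happens.

Similarly, one of $x^*$ and its $L$ images fails to be calm with probability at most $(L+1)2^L(2\tau)^{L/10-1}=o(1)$. ∎

### F. Proof of Lemma 10

We use only moves other than $a^*$. Constants may depend on $n$.

*Prescribing maxima.* Take a bounded number $r$ of distinct lines. Prescribe a point on each, such that no prescribed point lies on another of the lines. The probability that a given $u_a$ is maximized on every line at its prescribed point is

$$(1+o(1))k^{-r}.\tag{1}$$

For the upper bound, delete the points where lines cross. This leaves disjoint sets of at least $k-r$ points, each containing its prescribed point. For the lower bound, replace each prescribed entry $t$ by $1-t$. All $r$ events are then decreasing, and Harris's inequality gives at least $k^{-r}$.

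*Preimages.* Let $R_a(z)$ be the set of states $x$ with $F_a(x)=z$ and $x_i\ne z_i$ for all $i$. Consider four states that differ from $z$ in every coordinate and lie on $r$ distinct lines in total. By (1), all four belong to $R_a(z)$ with probability $O(k^{-r})$.

There are $O(k^r)$ such quadruples, as is seen by adding the states one at a time:

- A state on no earlier line has at most $k^n$ choices and adds $n$ lines.
- A state on exactly one earlier line has $O(k)$ choices and adds $n-1\ge1$ lines.
- A state on at least two earlier lines has $O(1)$ choices.

Hence $\mathbb E|R_a(z)|^4\le C$ for a constant $C$. For a sequence $\pi$ of $j$ distinct moves, let $R_\pi$ be the set of states that $\pi$ takes to $x^*$ while changing every coordinate at every step. Independence of the moves and Minkowski's inequality give

$$\mathbb E|R_\pi|^4\le C^j.\tag{2}$$

*Distant pairs.* Call a pair *distant* if its states are at distance at least two, so that they lie on $2n$ distinct lines. Call a step from $(x,y)$ to $(x',y')$ *clean* if $\{x_i,y_i\}\cap\{x'_i,y'_i\}=\emptyset$ for all $i$. By (1), a given clean step from a distant pair has probability $(1+o(1))K^{-2}$.

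Fix a distant pair. Take $\ell=4n+1$ disjoint batches of $b=\lfloor\sqrt k\rfloor$ moves, and consider the $b^\ell$ sequences that use one move from each batch, in order. A sequence is *good* if it takes the pair to $(x^*,x^*)$ by clean steps, with all pairs before the last distant. There are $(1-o(1))K^{2(\ell-1)}$ possible trajectories of this kind. The expected number of good sequences is therefore

$$\mu=(1+o(1))\,b^\ell K^{-2}\to\infty.$$

Consider two sequences whose last difference is in position $j$, and let $\pi$ be their common suffix after that position. Condition on all batches except the $j$-th. The two sequences use independent moves in step $j$, and for both to be good, both must land in $R_\pi\times R_\pi$ by a clean step from a distant pair. By (2), both are good with probability at most $(1+o(1))K^{-4}C^{\ell-j}$.

There are at most $b^{\ell+j}$ such ordered pairs of sequences. The second moment of the number of good sequences is thus at most

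$$\mu+(1+o(1))\mu^2\sum_{j=1}^{\ell}(C/b)^{\ell-j}=(1+o(1))\mu^2.$$

So a good sequence exists with probability at least $1/2$. Since $L\ge k$, the experiment can be repeated $\Omega(\sqrt k)$ times with disjoint sets of moves. The failure probability is then $2^{-\Omega(\sqrt k)}=o(K^{-2})$. Whp every distant pair can therefore be led to $(x^*,x^*)$ in $\ell$ moves.

*Adjacent pairs.* Let $x$ and $y$ differ in exactly one coordinate.

If $n\ge3$, choose two other directions. In each of them the lines through $x$ and $y$ are disjoint, so the corresponding coordinates of $F_a(x)$ and $F_a(y)$ agree with probability $1/k$. A move thus makes the pair distant with probability at least $1-2/k$. Since $K^2(2/k)^{k-1}\to0$, whp every adjacent pair has such a move.

If $n=2$, each coordinate of the state after any fixed sequence of moves depends on only one coordinate of the initial state. By symmetry, write $x=(p,q)$ and $y=(p,q')$, and choose $p'\ne p$. A sequence that takes both states of the distant pair $(p,q),(p',q')$ to $x^*$ then also takes $(p,q')$ to $x^*$. ∎
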